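# Shape and worst-case complexity of the domain of degeneracy of EM for univariate Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Degenerate solutions of a Gaussian mixture are known to attract the EM algorithm locally. We ask whether this local result can be extended to a usable description of all the starting points from which EM degenerates. When the number of components is unrestricted, the answer is negative in the worst case, even for univariate samples without ties. Deciding whether exact EM degenerates on a given sample from a given starting point is PSPACE-hard. Moreover, for suitable samples, affine sections of the domain of degeneracy contain any prescribed compact set and avoid any other one disjoint from it. Both results come from a construction in which EM on the real line climbs an approximation of an arbitrary multivariate polynomial. The samples and starting points are designed for this purpose and involve very unequal proportions and variances.

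**Keywords**

Degeneracy, EM algorithm, Gaussian mixtures, domain of attraction, PSPACE-hardness.

## 1 Introduction

Gaussian mixtures are a standard tool for clustering and density estimation, and they are usually fitted with the EM algorithm (Dempster et al. 1977). We consider a univariate sample $x_1,\dots,x_n$ and the density

$$\sum_{k=1}^K p_k\,\phi(x|\mu_k,\sigma_k^2),$$

where $\phi$ is the normal density and all proportions, centers and variances are free. The likelihood is unbounded, because a component can shrink onto one observation (Day 1969).

Biernacki and Chrétien (2003) showed that such a degenerate solution has a domain of attraction for EM, inside which the variance vanishes extremely fast. Ingrassia and Rocci (2011) studied the multivariate case. These results concern runs that are already close to degeneracy. Biernacki and Chrétien also displayed a run that degenerates after a long plateau, and they noted how difficult it is to detect degeneracy in time. This raises the question of whether their domain can be enlarged into a criterion that recognizes every starting point leading to degeneracy.

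We prove two limits on such an improvement. In both, $K$ depends on the instance and EM is run in exact arithmetic. First, given two disjoint compact subsets of a Euclidean space, there is a sample and an affine family of starting points such that EM degenerates on the first set and not on the second. Second, deciding whether EM degenerates from a given starting point is PSPACE-hard. Hence no polynomial-time criterion exists unless P = PSPACE. The observations are distinct, and the examples survive small perturbations of the sample and of the starting point.

Several other negative results are known on the line. The number of critical points is unbounded (Améndola et al. 2015). With known variances, population EM can be trapped by poor local maxima when proportions are fixed (Jin et al. 2016), and it can leave saddle points exponentially slowly when they are free (Balanov and Bendory 2026). None of this prevents the outcome of a run from being predicted by other means. The closest hardness results let the dimension grow: likelihood maximization for spherical Gaussian mixtures is NP-hard (Tosh and Dasgupta 2018), and the $k$-means method can solve PSPACE-complete problems (Roughgarden and Wang 2016). In the plane, $k$-means can need exponentially many iterations (Vattani 2011). We know of no published hardness result for predicting EM on univariate data.

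It is also known that dynamics with a monotone objective can carry out long computations (Šíma and Orponen 2003). The difficulty here is to obtain arbitrary interactions between many variables from unweighted points on a line. The next section does this and derives the two results. The last section discusses their scope, and two lemmas are proved in the appendix.

## 2 EM algorithm before degeneracy

We write the components as $f_k=a_k\phi(\cdot|\mu_k,\sigma_k^2)$, with positive weights $a_k$ proportional to the $p_k$. One iteration of EM is

$$t_{ik}=\frac{f_k(x_i)}{\sum_l f_l(x_i)},\qquad \int x^jf_k^+(x)\,dx=\sum_i t_{ik}x_i^j\quad(j=0,1,2). \tag{1}$$

We call $t_{ik}$ the *share* of component $k$ at $x_i$, and we say that $f_k^+$ is *fitted* to these shares. The *natural coordinates* of a parameter are the coefficients of the quadratic polynomials $\ln f_k$.

A run *degenerates* if one variance tends to zero, the corresponding center tends to an observation, and the likelihood tends to infinity. It *stays proper* if it remains in a compact set on which all proportions and variances are positive.

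### 2.1 Elementary example

A component fitted to a share $r$ at $0$ and a share $1$ at $1$ takes at these two points the values

$$G_0(r)=\frac{(1+r)^2}{\sqrt{2\pi r}}\,e^{-1/(2r)},\qquad G_1(r)=\frac{(1+r)^2}{\sqrt{2\pi r}}\,e^{-r/2}.$$

Suppose that the rest of the mixture is frozen, with value $H$ at $0$ and value zero at $1$. Put $\Gamma(r)=G_0(r)(1-r)/r$. Then

$$\operatorname{logit}r^+=\ln\frac{G_0(r)}H=\operatorname{logit}r+\ln\frac{\Gamma(r)}H .$$

On $(0,1)$ we have

$$(\ln G_0)'=\frac2{1+r}+\frac{1-r}{2r^2}\ge1,\qquad (\ln\Gamma)'=(1-3r)\Big(\frac1{2r^2}+\frac1{1-r^2}\Big). \tag{2}$$

If $H\le\Gamma(1/3)$, the inequality $r\ge1/3$ is preserved. If $H>\Gamma(1/3)$, then $r$ tends to zero and so does the variance. Such a component, which we call a *trigger*, therefore detects an arbitrarily small change in the surrounding density. Below, this change will be the result of a long computation made by other components.

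### 2.2 Climbing a polynomial with EM

#### 2.2.1 Notations

Fix $d\ge2$. The input is a rational polynomial $P$ of degree at most $d$ on $\mathbb R^M$ and a rational $\delta\in(0,1]$. Let $L\ge\max(M,2)$ bound its binary length.

A *trap of sign* $\varsigma\in\{+1,-1\}$ is an open set $U\subset\{|z|\le1/\delta\}$ with a point $z^0\in U$ such that:

- **(T1)** $P\le0$ on $U$, $P(z^0)\ge-1$, and $P\le P(z^0)-\delta$ on $\partial U$;
- **(T2)** $|\nabla P|^2\ge\delta|P|$ on $U$;
- **(T3)** $\varsigma z_1\ge1/2$ at every point of $U$ where $P\ge-\delta$.

Condition (T2) is the Polyak–Łojasiewicz inequality. An ascent started at $z^0$ stays in $U$, and it ends with a first coordinate of sign $\varsigma$.

A quantity is *moderate* if it is bounded by $2^{L^c}$, where $c$ depends only on $d$. For quadratic polynomials $q=(q_1,\dots,q_m)$, let

$$F_k(x)=e^{-x^2/2+B_kx+q_k(x)},\qquad F=\sum_{k=1}^mF_k,\qquad \Pi(q)=\sum_\xi\Big(b_\xi F(\xi)+\frac{c_\xi}2F(\xi)^2\Big), \tag{3}$$

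where $B_k=2mk^2+k$, and $b_\xi=c_\xi=0$ unless $\xi\in\{\frac12,\frac32,\dots,J-\frac12\}$.

Lemma 1 provides $m$, $J$, the coefficients $b_\xi,c_\xi$, a number $\rho>0$, and an invertible linear change of variables $q=Aw$, where $w=(z,s)\in\mathbb R^M\times\mathbb R^{3m-M}$. The integers $m,J$ are polynomial in $L$, and $b,c,A,A^{-1},1/\rho$ are moderate. On the ball $|w|\le R:=1/\delta+3$, the coefficients of $q$ have modulus at most $1/4$, and $V(w)=\Pi(Aw)+\text{constant}$ satisfies

$$|V-\tilde P|\le\frac\delta{10},\qquad|\nabla V-\nabla\tilde P|\le\frac\delta{10},\qquad\text{where }\tilde P(w)=P(z)-|s|^2. \tag{4}$$

On the same ball,

$$|F(0)-m-\rho z_1|\le\rho/4. \tag{5}$$

Let $T$ be an odd integer, and put $\varepsilon=2^{-T}$ and $\eta=2^{-T^3}$. In this section, $C$ and the constants in $O(\cdot)$ are bounded by a moderate number times a fixed power of $T$. They do not depend on the trap or on the iteration. We choose $T$ last, as a sufficiently large fixed polynomial in $L$. Each of the finitely many inequalities of the form $O(\varepsilon^a)\le1/C$, $a>0$, used below then holds.

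#### 2.2.2 The sample and the starting point

**Anchors.** An anchor consists of an observation $\xi$, its *site*, of $N$ further observations, its *bulk*, and of one component. Half of the bulk lies at $\xi-\ell(Z-1)$ and half at $\xi-\ell(Z+1)$. We always take $N\ge2T^4$ even and $T\le Z\le2T$.

The *ideal component with loss* $t\in[0,1]$ is fitted to unit shares on the bulk and a share $1-t$ at $\xi$. Put $N_t=N+(1-t)(1+Z^2)$. This component has variance $\ell^2NN_t/(N+1-t)^2$, and its value at $\xi$ is $e^{\psi(t)}/\ell$, where

$$\psi(t)=2\ln(N+1-t)-\frac12\ln(2\pi NN_t)-\frac{NZ^2}{2N_t}.$$

As $T\to\infty$, uniformly in $t$, $N$ and $Z$,

$$-\psi'(t)=\frac2{N+1-t}-\frac{1+Z^2}{2N_t}+\frac{NZ^2(1+Z^2)}{2N_t^2}\sim\frac{Z^4}{2N},\qquad\psi''(t)\to0. \tag{6}$$

We give the anchor a *height* $H$ by setting $\ell=e^{\psi(0)}/H$. All heights will lie in $[1,\varepsilon^{-2}]$, so that

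$$e^{-3T^2}\le\ell\le e^{-T^2/3}. \tag{7}$$

The variance of the ideal component lies in $[\ell^2/2,2\ell^2]$, and its value on the bulk is at least $2/\ell$.

**The grid.** Let $\mathcal G$ be the set of points $(j+\frac12)/T$, $j\in\mathbb Z$, that lie in $[-T,T]$. Since $T$ is odd and large, it contains $\frac12,\dots,J-\frac12$. Put $\nu=1/\{2T^2(1+\max|c_\xi|)\}$. At each $\xi\in\mathcal G$ we place an anchor with $N=2T^4$ and

$$\frac1{H_\xi}=\frac1T+\varepsilon\nu b_\xi,\qquad|\psi'(0)+\gamma_\xi|\le\varepsilon,\qquad\text{where }\gamma_\xi=1+\nu T^2c_\xi. \tag{8}$$

We have $\gamma_\xi\in[\frac12,\frac32]$, while $Z^4/(2N)$ ranges over $[\frac14,4]$. By (6), a suitable rational $Z$ is found by bisection.

The reason for this choice is the following. When other components take a small share $t$ of a site, they raise the total density there by a fraction close to $t$. The anchor then shrinks, and its value at the site falls by a fraction close to $\gamma_\xi t$. The net effect can be given either sign, separately at each site.

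**The trigger.** At the site $0$ we place an anchor with $N=2T^5$ and $Z=T$. We also add one observation $x_*$ at $\varepsilon^2$. Write $\psi_0$ for the function $\psi$ of this anchor, and put

$$h(r)=e^{\psi_0(r)-\psi_0(0)},\qquad H_*=\max_{0<r<1}\frac{\Gamma(r)}{h(r)},\qquad\Theta(r)=\ln\frac{G_0(r)}{H_*h(r)}.$$

By (6), $\psi_0'$ is negative, and $\psi_0'$ and $\psi_0''$ tend uniformly to zero. By (2), the maximum is therefore attained at a single point $r_*$, which tends to $1/3$. For an absolute constant $c_0>0$,

$$\Theta'\ge1,\qquad\Theta(r)\le\operatorname{logit}r-c_0(r-r_*)^2\qquad(0<r<1). \tag{9}$$

Moreover $\Theta(r)=\operatorname{logit}r+O((r-r_*)^2)$ in a fixed neighborhood of $r_*$. Define

$$\chi=\Big[\frac1{H_*h}-\frac{rG_0'/G_0-1}{G_1}+\frac{\psi_0'}{G_0+H_*h}\Big]_{r=r_*}. \tag{10}$$

As $T\to\infty$, we have $H_*\to2G_0(1/3)\approx0.548$ and $r_*G_0'(r_*)/G_0(r_*)\to3/2$. Hence

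$$\chi\to\frac1{2G_0(1/3)}-\frac1{2G_1(1/3)}>0.$$

The anchor at $0$ receives the height $\varepsilon^{-2}H_*e^{-\chi m\varepsilon^3}$.

This describes the ideal sample. The analysis below covers every sample obtained by moving each of its observations by at most $2\eta$. In particular, we can take distinct rationals of polynomial length within $\eta$ of the ideal positions. We keep the names of the sites for the moved observations, and $x_*$ denotes the actual observation near $\varepsilon^2$.

**The starting point.** For $|z|\le1/\delta$, the parameter $\theta(z)$ has the following $K=m+2T^2+2$ components:

- $m$ *light* components $\varepsilon F_k$, with $q=A(z,0)$;
- the ideal components of the grid anchors, with loss $0$;
- the ideal component of the anchor at $0$, with loss $r_0=r_*+\varepsilon^{3/2}$;
- the trigger, fitted to a share $r_0$ at $0$ and a share $1$ at $\varepsilon^2$.

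#### 2.2.3 Expansion of one iteration

Two components *agree at scale* $\ell$ if their values of $a$, $\mu/\ell$ and $\sigma^2/\ell^2$ differ by at most $\varepsilon^{10}$. Let $\bar F$ be a moderate bound on $F(x)$ for all real $x$ and $|w|\le R$. From now on, $\mu$ and $\sigma^2$ without index refer to the trigger.

A *state* is a triple $(w,r,\lambda)$ such that

$$|w|\le R,\qquad 0<r<1-\lambda_0,\qquad 0\le\lambda_\xi\le\bar F\varepsilon\ \ (\xi\in\mathcal G),\qquad 0\le\lambda_0,\lambda_*\le20\bar F\varepsilon^3.$$

A parameter is *regular* with this state if:

- the light components are $\varepsilon F_k$, with $q=Aw$;
- each anchor component agrees, at its own scale $\ell$, with the ideal one, the loss being $\lambda_\xi$ on the grid and $r+\lambda_0$ at $0$;
- the trigger agrees at scale $\varepsilon^2$ with the component fitted to the shares $r$ at $0$ and $1-\lambda_*$ at $\varepsilon^2$, and $|x_*-\mu|\le2\sigma$.

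By (7), a parameter within $\eta$ of $\theta(z)$ in the coordinates $(a_k,\mu_k,\sigma_k^2)$ is regular, with $w=(z,0)+O(\eta)$, $r=r_0$ and $\lambda=0$.

After an iteration, $w^+$ describes the new light components and $F^+$ is the corresponding function $F$. The number $r^+$ is the share of the trigger at $0$. The numbers $\lambda_\xi^+$, $\lambda_0^+$ and $\lambda_*^+$ are the total shares of the light components at $\xi$, $0$ and $x_*$.

**Proposition 1** *Suppose that the current parameter is regular and $|w|\le R-1$. Then $\sum_kf_k\ge1$ at every observation, the trigger has value at least $1/(20\sigma)$ at $x_*$, and the next parameter is regular with state $(w^+,r^+,\lambda^+)$. Moreover:*

*(a) $w^+=w+O(\varepsilon)$, and $\lambda_\xi^+=\varepsilon F^+(\xi)/T+O(\varepsilon^2)$ on $\mathcal G$.*

*(b) If $\lambda_\xi=\varepsilon F(\xi)/T+O(\varepsilon^2)$ on $\mathcal G$, then*

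$$w^+=w+\varepsilon S(w)\nabla V(w)+O(\varepsilon^2), \tag{11}$$

*where $S(w)$ is symmetric with eigenvalues in $[1/C,C]$.*

*(c) If $r\ge T^{-10}$, then, with all functions of $r$ evaluated at its current value,*

$$\operatorname{logit}r^+=\Theta+\chi m\varepsilon^3+\lambda_*\Big(\frac{rG_0'}{G_0}-1\Big)-\lambda_0\psi_0'-\frac{\varepsilon^3F(0)}{H_*h}+O(\varepsilon^4), \tag{12}$$

$$\lambda_*^+=\frac{\varepsilon^3F(0)}{G_1}+O(\varepsilon^4),\qquad\lambda_0^+=\frac{\varepsilon^3F(0)}{G_0+H_*h}+O(\varepsilon^4). \tag{13}$$

*(d) If $r<T^{-10}$, then $r^+<T^{-10}$ and $\sigma^{2+}\le\sigma^2/2$.*

**Proof** *Densities.* At its own observations, an anchor component has its ideal value up to a factor $1+O(\varepsilon^{10})$. This value is at least $1/\ell$ on the bulk, $T/2$ at a grid site, and $\varepsilon^{-2}/2$ at $0$. The trigger has weight at least $1-O(\varepsilon^3)$, with $|x_*-\mu|\le2\sigma$ and $\sigma\le\varepsilon^2$. Its value at $x_*$ is thus at least $1/(20\sigma)\ge\varepsilon^{-2}/20$. These bounds give $\sum_kf_k\ge1$ at every observation, together with the required bounds on $\lambda^+$.

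The center of an anchor is at distance at least $\varepsilon^2/2$ from all observations other than its own. By (7), its value there is at most $e^{-T^4}$. The same bound holds for the trigger at the grid sites and their bulks, which are at distance at least $1/(3T)$ from $\mu$. On the bulk at $0$, the trigger has value $O(\varepsilon^{-2})$, since $\mu\ge\varepsilon^2/3$ and $\phi(x|\mu,\sigma^2)\le1/|x-\mu|$. Consequently, at any bulk observation, the components other than its anchor have total share at most $e^{-T^2/4}$.

*Anchors and trigger.* Compare the actual shares with those of the ideal components in the new state. For an anchor, measure moments from its site in the unit $\ell$. Its own observations contribute an error $O(e^{-T^2/4}+\eta/\ell)$, and the others contribute $O(e^{-T^4}/\ell^2)$. For the trigger, in the unit $\varepsilon^2$, the error is $O(\varepsilon^{-4}e^{-T^2/4})$. All these errors are $O(e^{-T^2/5})$ and all these components have weight at least $1/2$, so the required agreements hold. Also, $x_*$ carries more than a quarter of the new weight of the trigger, which gives $|x_*-\mu^+|\le2\sigma^+$.

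*Light components.* By (6) and (8), the total density at $\xi\in\mathcal G$ is

$$H_\xi\big(1-\gamma_\xi\lambda_\xi+\varepsilon F(\xi)/T+O(\varepsilon^2)\big).$$

The share $t_{\xi k}$ of the $k$th light component therefore satisfies

$$\frac{t_{\xi k}}\varepsilon=F_k(\xi)\Big(\frac1T+\varepsilon\nu b_\xi\Big)\Big(1+\gamma_\xi\lambda_\xi-\frac{\varepsilon F(\xi)}T\Big)+O(\varepsilon^2).$$

This is always $F_k(\xi)/T+O(\varepsilon)$. Under the assumption of (b), it is

$$\frac{F_k(\xi)}T+\varepsilon\nu\big(b_\xi+c_\xi F(\xi)\big)F_k(\xi)+O(\varepsilon^2). \tag{14}$$

At every observation off the grid, the light shares divided by $\varepsilon$ are $O(\varepsilon^2)$.

The Gaussian $F_k$ has moderate mass, variance in $[2/3,2]$, and center of modulus at most $2(B_k+1)\le T/4$. The Poisson summation formula and the Gaussian tail bound give

$$\frac1T\sum_{\xi\in\mathcal G}\xi^jF_k(\xi)=\int x^jF_k(x)\,dx+O(e^{-T^2/8})\qquad(j=0,1,2).$$

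Let $\mathcal M(q)$ be the vector of these $3m$ integrals. By (1), it changes by $O(\varepsilon)$ in one iteration. Under the assumption of (b), equations (3) and (14) give

$$\mathcal M(q^+)=\mathcal M(q)+\varepsilon\nu\nabla\Pi(q)+O(\varepsilon^2).$$

The derivative $I(q)$ of $\mathcal M$ is block diagonal, its blocks being the Gram matrices of $1,x,x^2$ for the measures $F_k(x)dx$. The map $\mathcal M$ and its inverse are explicit in terms of masses, centers and variances, and their first two derivatives are moderate in the range considered. This proves (a). It also proves (b), with $S=\nu A^{-1}I^{-1}(A^{-1})^{\top}$.

*Proof of (c).* Put $\tau=1-\lambda_*$. For $r\ge T^{-10}$, the values of the trigger at $0$ and $x_*$ are $\varepsilon^{-2}\tau G_0(r/\tau)$ and $\varepsilon^{-2}\tau G_1(r/\tau)$, up to factors $1+O(\varepsilon^{10})$. Thus

$$\operatorname{logit}r^+=\ln\frac{\tau G_0(r/\tau)}{H_*e^{-\chi m\varepsilon^3}h(r+\lambda_0)+\varepsilon^3F(0)}+O(\varepsilon^{10}).$$

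A first-order expansion in the quantities of order $\varepsilon^3$ gives (12). The same density values give (13), since $F(x_*)=F(0)+O(\varepsilon^2)$.

*Proof of (d).* Here $X=\varepsilon^4/\sigma^2\ge T^{10}/2$, and every observation other than $x_*$ is at distance at least $\varepsilon^2/2$ from $\mu$. The share of the trigger at each of them is at most $\varepsilon^{-2}\sqrt Xe^{-X/8}<T^{-10}$. Bounding the new variance by the second moment about $x_*$, we obtain

$$\sigma^{2+}\le2n(3T)^2\varepsilon^{-2}\sqrt X\,e^{-X/8}\le\frac{\varepsilon^4}{2X}=\frac{\sigma^2}2.\qquad\square$$

The description of EM as a preconditioned gradient method is classical (Xu and Jordan 1996). What matters in (11) is that, by (4), the function being climbed can be prescribed.

#### 2.2.4 From the polynomial to degeneracy

We can now show that the sign of a trap decides the outcome of the run.

**Theorem 1** *Fix $d\ge2$. From $P$ and $\delta$ as in Section 2.2.1, one can compute in time polynomial in $L$ a sample of distinct rationals, an integer $K$ and a rational $\eta>0$ with the following property. There is an injective map $z\mapsto\theta(z)$ from $\{|z|\le1/\delta\}$ to the $K$-component parameters, affine in natural coordinates and computable within $\eta$ in polynomial time, such that for every trap $(U,z^0)$:*

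*(i) if its sign is $+1$, EM started at $\theta(z^0)$ degenerates;*

*(ii) if its sign is $-1$, EM started at $\theta(z^0)$ stays proper and no variance falls below $\eta$.*

*Both conclusions persist if each observation, and each initial $a_k$, $\mu_k$ and $\sigma_k^2$, is moved by at most $\eta$.*

**Proof** Use the sample and the starting points of Section 2.2.2. There are at most $5T^6$ observations. Computing them and $\theta(z)$ requires only elementary functions and bisections, to polynomially many digits. Let $w_j$ and $r_j$ denote the values of $w$ and $r$ at iteration $j$.

First, we follow the light components. Put $\tilde U=U\times\{|s|<2\}$, which lies in the ball of radius $R-1$. By (T1) and (T2), $\tilde P\le P(z^0)-\delta$ on $\partial\tilde U$ and $|\nabla\tilde P|^2\ge\delta|\tilde P|$ on $\tilde U$. While the run stays in $\tilde U$, Proposition 1 applies, and by its part (a), equation (11) holds for $j\ge1$.

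If $V(w_j)\le-2\delta/5$, then (4) gives $\tilde P(w_j)\le-\delta/4$ and $|\nabla V(w_j)|\ge2\delta/5$. Hence, for $j\ge1$,

$$V(w_{j+1})\ge V(w_j)+\varepsilon/C .$$

Otherwise $V(w_{j+1})\ge-2\delta/5-O(\varepsilon)\ge-\delta/2$.

Both $V(w_0)$ and $V(w_1)$ are at least $P(z^0)-\delta/5$. By induction, $V(w_j)\ge P(z^0)-\delta/2$, and so $\tilde P(w_j)\ge P(z^0)-3\delta/5$. This keeps $w_j$ at distance at least $1/C$ from $\partial\tilde U$, so a step of length $O(\varepsilon)$ cannot leave $\tilde U$. All iterates are therefore regular.

The same two inequalities show that $V(w_j)\ge-\delta/2$ for all $j\ge j_0$, where $1\le j_0=O(1/\varepsilon)$. By (4), (T3) and (5),

$$\varsigma\,(F(0)-m)\ge\rho/4\qquad\text{at every iteration }j\ge j_0. \tag{15}$$

Second, we show that the trigger waits until iteration $j_0$. For $r_j\ge T^{-10}$, equation (12) gives

$$\operatorname{logit}r_{j+1}=\Theta(r_j)+O(\varepsilon^3). \tag{16}$$

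Suppose that $r_j\ge r'$ for some $r'\in[r_*,r_*+\varepsilon^{3/2}]$. Since $\Theta$ increases and $\Theta(r')=\operatorname{logit}r'+O(\varepsilon^3)$, we get $r_{j+1}\ge r'-C\varepsilon^3$. Consequently,

$$r_j\ge r_*+\varepsilon^{3/2}-Cj\varepsilon^3\ge r_*\qquad(j\le j_0).$$

Third, we refine (16) near $r_*$. Suppose that $j\ge1$ and $|r_j-r_*|\le\varepsilon$. Then $r_{j-1}\ge T^{-10}$ by Proposition 1(d). From (16) and $\Theta'\ge1$ we get $r_{j-1}=r_*+O(\varepsilon)$. Also, $F(0)$ changes by $O(\varepsilon)$ per iteration. Inserting (13) at iteration $j-1$ into (12), and using (10), gives

$$\operatorname{logit}r_{j+1}=\Theta(r_j)-\chi\varepsilon^3(F(0)-m)+O(\varepsilon^4). \tag{17}$$

Let $\varsigma=-1$, $j\ge j_0$ and $r_j\ge r_*$. If $r_j\le r_*+\varepsilon$, then $r_{j+1}\ge r_*$ by (15) and (17). If $r_j>r_*+\varepsilon$, the same follows from (16) and $\Theta'\ge1$. Thus all iterates are regular with $r\ge r_*$. Their weights are bounded away from zero, and by (7) their variances are at least $e^{-6T^2}/4>\eta$. This proves (ii).

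Let $\varsigma=+1$, $j\ge j_0$ and $r_j\ge T^{-10}$. Then

$$\operatorname{logit}r_{j+1}\le\operatorname{logit}r_j-\chi\rho\varepsilon^3/8 .$$

This follows from (9), (15) and (17) when $|r_j-r_*|\le\varepsilon$, and from (9) and (16) otherwise. Eventually $r_j<T^{-10}$. Proposition 1(d) then gives $\sigma\to0$, and regularity gives $\mu\to x_*$. The total density is at least $1/(20\sigma)$ at $x_*$ and at least $1$ elsewhere, while the weights sum to $n$. The likelihood therefore tends to infinity, which proves (i). $\square$

### 2.3 Shape of the domain of attraction

Our first consequence involves no assumption from complexity theory.

**Theorem 2** *Let $X_+$ and $X_-$ be disjoint compact subsets of a Euclidean space. There exist a univariate sample without ties, an integer $K$, and an injective family of $K$-component starting points, affine in natural coordinates and indexed by a ball containing $X_+\cup X_-$, such that EM degenerates from every point indexed by $X_+$ and stays proper from every point indexed by $X_-$.*

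**Proof** After a translation, neither set contains $0$. By the Weierstrass theorem, there is a rational polynomial $p$ with $p(0)=0$ and $|p\mp1|\le1/10$ on $X_\pm$. Choose a rational $\kappa\in(0,1]$ with $\kappa|y|^2\le1/10$ on both sets. For $z=(z_1,y)$, put

$$v=z_1+p(y),\qquad P(z)=-(v^2-1)^2-\kappa|y|^2,\qquad U_\pm=\{|v\mp1|<\tfrac12,\ \kappa|y|^2<1\}.$$

On $\partial U_\pm$ we have $P\le-9/16$. For $y\in X_\pm$, the point $(0,y)$ lies in $U_\pm$ and $P(0,y)\ge-1/5$. This gives (T1).

In the coordinates $(v,y)$, the squared gradient is

$$16v^2(v^2-1)^2+4\kappa^2|y|^2\ge4\kappa|P|\qquad\text{on }U_\pm.$$

The change of coordinates and its inverse have bounded derivatives there, so (T2) holds for small $\delta$. Finally, $P\to0$ in $U_\pm$ forces $y\to0$ and $z_1\to\pm1$, which gives (T3).

Thus one small $\delta$ makes $(U_\pm,(0,y))$ a trap of sign $\pm1$ for every $y\in X_\pm$. Apply Theorem 1 and take the family $y\mapsto\theta(0,y)$. $\square$

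### 2.4 Cost of predicting degeneracy

A trap can be a narrow valley of exponential length. This leads to the lower bound.

**Theorem 3** *For every language in PSPACE, there is a polynomial-time map from words to triples consisting of a univariate sample of distinct rationals, an integer $K$ and a rational $K$-component starting point, such that exact EM degenerates if the word is in the language and stays proper otherwise.*

*In particular, when $K$ is part of the input, it is PSPACE-hard to decide whether a variance tends to zero, whether the likelihood tends to infinity, or whether a variance ever falls below a tolerance given in binary.*

**Proof** A Toffoli gate flips a target bit when two other bits both equal $1$. We use the PSPACE-hardness of the following problem. Given a circuit $\mathcal C$ of Toffoli gates, a string $\mathbf x$ and a positive integer $E$ in binary, is the first bit of the $E$th iterate $\mathcal C^E(\mathbf x)$ equal to $1$?

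This fact goes back to Bennett (1989) and Lange et al. (2000). In the form given by Eppstein (2021, Observation 9 and Theorem 3), the answer to any PSPACE question is a polynomial-time function of one iterate of a reversible circuit, the circuit, input and iteration count being computable in polynomial time. To place the answer in one bit, add a cyclic counter and a bit initially equal to zero. Apply the circuit while the counter is below the iteration count, and add the answer modulo $2$ to the new bit when it equals that count. The resulting bijection and its inverse are computable in polynomial time. It is therefore computed by a Toffoli circuit whose auxiliary bits are restored (Eppstein 2021, Lemma 2 and the remark following it).

From $(\mathcal C,\mathbf x,E)$, Lemma 2 gives a polynomial of degree at most $6$, a number $\delta$, and the point $z^0$ of a trap whose sign is $+1$ exactly when the answer is positive. Apply Theorem 1, round $\theta(z^0)$ to rationals within $\eta$, and normalize the weights. The tolerance is $\eta$. $\square$

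## 3 Discussion

The local theorem of Biernacki and Chrétien (2003) gives a sufficient condition for degeneracy. By Theorem 3, no condition that can be checked in polynomial time is both necessary and sufficient for all samples and all $K$, unless P = PSPACE. The examples fill open sets of samples and starting points, so discarding a set of probability zero does not remove them. Theorem 2 shows in addition that sections of the domain can have as many pieces and holes as one wishes.

These results add a worst-case argument to their defence of restarting EM once degeneracy has been observed: no efficient test can sort all starting points in advance. They do not say that prediction is difficult on ordinary data. In the hard instances $K$ grows with the input, and some proportions and some gaps between observations are exponentially small.

Three questions remain open. We do not know whether hardness holds for fixed $K$ on the line, or with all proportions of order at least $1/n$. We have no lower bound for starting points drawn by the usual random schemes. Finally, we give no matching upper bound, and we do not know whether degeneracy of exact EM is decidable.

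## Appendix

The two lemmas used above are proved here. They do not involve $T$, and the constants in $O(\cdot)$ are moderate.

**Lemma 1** *From $P$ and $\delta$ one can compute, in time polynomial in $L$, integers $m,J$ and rational $b_\xi,c_\xi,\rho,A$ having the properties stated in Section 2.2.1, including (4) and (5).*

**Proof** All estimates below hold on $|w|\le R$, for the functions and for their first derivatives in $w$.

First, we reduce $P$ to interactions between pairs. Apply to each monomial the polarization identity

$$z_{i_1}\cdots z_{i_e}=\frac1{e!}\sum_{\mathcal S\subset\{1,\dots,e\}}(-1)^{e-|\mathcal S|}\Big(\sum_{j\in\mathcal S}z_{i_j}\Big)^e.$$

This gives $P(z)=\sum_{k=1}^mh_k(v_k(z))$, with polynomially many linear forms $v_k$ and univariate polynomials $h_k$ of degree at most $d$. By adding terms with $h_k=0$, we arrange that $v_k(z)=z_k$ for $k\le M$ and that $\sum_kv_k(z)=z_1$. For small $\alpha>0$, put

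$$Q(y)=\sum_kh_k(y_k)-\alpha^{-2}\sum_{k>M}\big(y_k-v_k(y_1,\dots,y_M)\big)^2.$$

Substitute $y_k=z_k$ for $k\le M$, and $y_k=v_k(z)+\alpha s_k$ for $k>M$. Then

$$Q(y)=P(z)-\sum_{k>M}s_k^2+O(\alpha),\qquad\sum_ky_k=z_1+O(\alpha).$$

Fix $\alpha$, with $1/\alpha$ moderate, so that both errors are at most $\delta/20$. The polynomial $Q$ is a quadratic form plus a sum of univariate polynomials. Since $2y_ky_l=(y_k+y_l)^2-y_k^2-y_l^2$, we can write

$$Q(y)=\sum_{k\le l}Q_{kl}(y_k+y_l),\qquad\deg Q_{kl}\le d.$$

Second, we express these interactions through linear functionals. Let $s$ consist of the $s_k$ and of $2m$ further variables $u_k,u_k'$. Define the invertible map $A$ by

$$q_k(x)=\rho y_k(1-x^2)+\rho^{d+1}\Big(u_k\frac{1+x}2+u_k'\frac{1-x}2\Big).$$

The constants below do not depend on the small number $\rho$. Put $D=2d+2$ and $e_D(t)=\sum_{j\le D}t^j/j!$.

On polynomials of degree at most $2D$, let $\Lambda_{kl}$ be the linear functional that vanishes on odd polynomials and satisfies

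$$\Lambda_{kl}\big((1-x^2)^j\big)=\rho^{-j}Q_{kl}^{(j)}(0)\qquad(0\le j\le D).$$

Its norm is $O(\rho^{-d})$. When $u=u'=0$, it maps $e_D(q_k+q_l)$ exactly to $Q_{kl}(y_k+y_l)$. The variables $u,u'$ change the coefficients of $e_D(q_k+q_l)$ by $O(\rho^{d+1})$. Hence

$$\Lambda_{kl}\big(e_D(q_k+q_l)\big)=Q_{kl}(y_k+y_l)+O(\rho). \tag{18}$$

Let also $\Delta(p)=\rho^{-D}\{p(1)+p(-1)\}$. Since $2e_D(t)-e_D(2t)=1-t^2+O(t^3)$,

$$2\Delta\big(e_D(q_k)\big)-\Delta\big(e_D(2q_k)\big)=2\rho^{-D}-u_k^2-u_k'^2+O(\rho). \tag{19}$$

Third, we realize all these functionals at once. We require, for every $p$ of degree at most $2D$,

$$\sum_\xi b_\xi e^{-\xi^2/2+B_k\xi}p(\xi)=2\Delta(p),\qquad\sum_\xi c_\xi e^{-\xi^2+(B_k+B_l)\xi}p(\xi)=\begin{cases}\Lambda_{kl}(p),&k<l,\\2\Lambda_{kk}(p)-2\Delta(p),&k=l.\end{cases} \tag{20}$$

The sums $B_k+B_l=2m(k^2+l^2)+k+l$, $k\le l$, are distinct, because each determines $k+l$ and $k^2+l^2$.

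Take $b_\xi e^{-\xi^2/2}$ and $c_\xi e^{-\xi^2}$ as unknowns. In each system, use as many nodes $\xi=i+\frac12$, $i=0,1,\dots$, as there are equations, and use the basis $(x-\frac12)^j$. The matrix then has entries $e^{\beta/2}i^je^{\beta i}$, where $0\le j\le2D$ and $\beta$ ranges over distinct positive integers. This is a confluent Vandermonde matrix. Up to sign, its determinant is a product of factorials, of positive powers of the $e^\beta$, and of positive powers of their differences. It has modulus at least $1$, so the inverse matrix is moderate by Cramer's rule. Thus (20) has a solution with $b_\xi,c_\xi=O(\rho^{-D})$.

Now expand $F$ and $F^2$ in (3). Replacing $e^{q_k(\xi)}$ and $e^{q_k(\xi)+q_l(\xi)}$ by their Taylor polynomials $e_D$ changes $\Pi$ by $O(\rho^{-D}\rho^{D+1})=O(\rho)$. Equations (18)–(20) then give

$$\Pi(Aw)=2m\rho^{-D}+Q(y)-|u|^2-|u'|^2+O(\rho).$$

Moreover,

$$F(0)=\sum_ke^{q_k(0)}=m+\rho\sum_ky_k+O(\rho^2).$$

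A sufficiently small $\rho$, with $1/\rho$ moderate, gives (4), (5) and the bound on the coefficients of $q$, with room to spare. It is then enough to solve (20) to polynomially many digits, which yields rational $b_\xi,c_\xi$. $\square$

The next lemma turns a reversible computation into a valley. The use of repeated squaring to obtain an exponentially long valley comes from Nesterov's Chebyshev–Rosenbrock function (see Jarre 2013). Path following was shown to be PSPACE-complete in another setting by Goldberg et al. (2013). Here "moderate" refers to the length of $(\mathcal C,\mathbf x,E)$.

**Lemma 2** *From a Toffoli circuit $\mathcal C$, a string $\mathbf x$ and a positive integer $E$ in binary, one can compute in polynomial time a rational polynomial $P$ of degree at most $6$, a rational $\delta$ and a rational point $z^0$ such that $(U,z^0)$ is a trap for some $U$. Its sign is $+1$ if the first bit of $\mathcal C^E(\mathbf x)$ is $1$, and $-1$ otherwise.*

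**Proof** Number the gates $g=1,\dots,G$ in order, and let $g',g''$ be the control bits of gate $g$. Put

$$u_g=\frac{1+\mathrm ig/G}{1-\mathrm ig/G},\qquad\vartheta=1-(10G)^{-3}.$$

Write $4E$ in binary as $1e_1\dots e_p$. We use a real variable $\tau$ and complex variables $v_0,\dots,v_p$, $\omega_g$ and $\zeta_j$, with one $\zeta_j$ for each bit. Consider the equations

$$(1-\mathrm i\tau)v_0=1+\mathrm i\tau,\qquad v_j=v_{j-1}^2v_0^{e_j},\qquad(1-\vartheta\bar u_gv_p)\,\omega_g=\vartheta-\bar u_gv_p, \tag{21}$$

$$\zeta_j^2=1+\sum_{g\text{ with target }j}(\omega_g-1)\frac{(1-\zeta_{g'})(1-\zeta_{g''})}4. \tag{22}$$

*The clock.* Equations (21) determine the $v_j$ and the $\omega_g$ as functions of $\tau$, all of modulus $1$. As $\tau$ goes from $0$ to $1$, the point $v_p=v_0^{4E}$ makes $E$ turns of the unit circle, starting from $1$.

Let $I_g$ be the arc of half-length $1/(3G)$ centered at $u_g$. These arcs are disjoint, avoid $1$, and are met in order. The Möbius function $\omega_g$ of $v_p$ winds once around the circle. For $v_p\notin I_g$,

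$$|\omega_g-1|=\frac{(1-\vartheta)|1+\bar u_gv_p|}{|1-\vartheta\bar u_gv_p|}\le10G(1-\vartheta).$$

By slightly stretching its argument, we obtain a continuous function $\tilde\omega_g$ of $v_p$ that has modulus $1$, equals $1$ outside $I_g$, winds once on $I_g$, and satisfies $|\tilde\omega_g-\omega_g|\le1/(40G^2)$.

*The bits.* With $\tilde\omega_g$ in place of $\omega_g$, system (22) has the following continuous solution $\tilde\zeta(\tau)$, $\tau\in\mathbb R$, with $\tilde\zeta_j(0)=(-1)^{\mathbf x_j}$. Outside the arcs, nothing moves. While $v_p$ crosses $I_g$, nothing moves unless both controls equal $-1$. In that case the target follows a continuous square root of $\tilde\omega_g$, and so it changes sign. Each crossing thus applies one gate, and $\tilde\zeta(1)$ encodes $\mathcal C^E(\mathbf x)$.

The complex Jacobian $\tilde{\mathcal J}$ of this modified system at $\tilde\zeta$ is $2\operatorname{diag}(\tilde\zeta)$ plus at most two off-diagonal entries. These lie in one row and have modulus at most $1$. Hence $\|\tilde{\mathcal J}^{-1}\|_\infty\le1$.

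Let $\mathcal E(\zeta)$ be the difference of the two sides of (22), with the true $\omega_g(\tau)$. We have $\|\mathcal E(\tilde\zeta)\|_\infty\le1/(40G)$. On the ball $\|\zeta-\tilde\zeta\|_\infty\le1/(10G)$,

$$\|\mathcal E'(\zeta)-\tilde{\mathcal J}\|_\infty\le\frac{2+G}{10G}+\frac1{40G}\le\frac12.$$

Therefore $\zeta\mapsto\zeta-\tilde{\mathcal J}^{-1}\mathcal E(\zeta)$ is a contraction of this ball. Its fixed point $\zeta(\tau)$ solves (22), lies within $1/(20G)$ of $\tilde\zeta(\tau)$, and satisfies $\|\mathcal E'(\zeta(\tau))^{-1}\|_\infty\le2$. By uniqueness and the implicit function theorem, it is smooth in $\tau$.

*The valley.* Let $y$ collect the real and imaginary parts of the complex variables, and write (21)–(22) as a real system $\Phi(\tau,y)=0$. It has rational coefficients, degree at most $3$, and the solution $y(\tau)$ just constructed. Along this curve, $\partial_y\Phi$ is block triangular. Its diagonal blocks are $1-\mathrm i\tau$, $1$, $1-\vartheta\bar u_gv_p$ and $\mathcal E'$, so its inverse is moderate.

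The second derivatives of $\Phi$ are moderate near the curve. There is thus a moderate integer $C_1$ such that, for $-1\le\tau\le3$ and $|y-y(\tau)|\le1/C_1$,

$$\|(\partial_y\Phi)^{-1}\|\le C_1,\qquad|\partial_\tau\Phi|\le C_1,\qquad|y-y(\tau)|\le C_1|\Phi|. \tag{23}$$

In particular, $y(\tau)$ is $C_1^2$-Lipschitz. Put $\kappa=1/(4C_1^4)$ and

$$P=-|\Phi|^2-\kappa(1-\tau)^2,\qquad U=\{-1<\tau<3,\ |y-y(\tau)|<1/C_1\}.$$

By (23), $P\le-4\kappa$ on $\partial U$. The contraction above computes $y(0)$ to any polynomial number of digits. We can therefore find a rational $z^0\in U$, close to $(0,y(0))$, with $P(z^0)\ge-2\kappa$. This gives (T1) for $\delta\le2\kappa$.

Next, (23) gives

$$|\nabla_yP|\ge2|\Phi|/C_1,\qquad|\partial_\tau P|\ge2\kappa|1-\tau|-2C_1|\Phi|.$$

Both $|\Phi|$ and $|1-\tau|$ are thus $O(|\nabla P|)$, which gives (T2) for small $\delta$.

Finally, at a point of $U$ where $P\ge-\delta$,

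$$|y-y(1)|\le C_1\sqrt\delta+C_1^2\sqrt{\delta/\kappa}\le1/4$$

for small $\delta$. Take $z_1=-\operatorname{Re}\zeta_1$ as the first coordinate. It is then within $1/4+1/20$ of $+1$ if the first output bit is $1$, and of $-1$ otherwise. This is (T3). All these requirements, and $U\subset\{|z|\le1/\delta\}$, are met with $1/\delta$ moderate. $\square$
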